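# Optimal Transport Mixes Without Noise: Spectral Gaps of Koopman Operators on Networks of Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods for domain adaptation turn optimal transport plans into a random walk and use its slow modes as features. They need the walk to mix within each class. They obtain this mixing from entropic or Gaussian noise, so their guarantees degenerate as the noise vanishes. We show that exact transport maps can mix on their own, and we determine how many domains this takes. With two domains there are always infinitely many independent invariant features. When the domains are kept apart, a network of domains can have a spectral gap if and only if it has two independent cycles, so four domains are necessary. Four also suffice, and require no new data: a smooth source and target related by an anisotropic shift, together with two generic reweightings of the source of small amplitude $t$, have a gap of exact order $t^2$. We also prove that the deterministic coupling of Gaussian mixtures has a gap for almost all covariances, provided there are enough components, although each point reaches only countably many others. For the sampled operator we deduce a within-class variance bound whose constant does not depend on the noise levels.

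## 1 Introduction

A feature that transfers between domains should retain the class of a sample and discard what varies within the class. Optimal transport (OT) says which samples of different domains correspond [3], so it is natural to look for features that agree on corresponding samples. SeOT [2] and DoDyn [1] do this spectrally. They read transport plans as transitions of a Markov chain and keep the $N_c$ slowest modes, where $N_c$ is the number of classes. These modes identify the classes if the chain rarely leaves a class and has a spectral gap inside each one.

In both methods the second property comes from noise. The variance bound of Sad Saoud, Ngolè Mboula and Gouy-Pailler [1, Proposition 2] contains a factor $e^{2\Delta C/\varepsilon}$, where $\varepsilon$ is the entropic regularization and $\Delta C$ is the spread of the costs within a class. They also set aside deterministic couplings, on the grounds that a chain with countable reachable sets cannot mix over a volume. This raises a basic question. *Can transport invariance by itself identify the classes, stably and without added noise?*

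**Contributions.** We show that it can. First, we prove that two reweightings of the source give exact transport a spectral gap, and we characterize the networks of domains on which a gap is possible (Theorem 1 and Corollary 1). The mechanism is holonomy: following optimal maps around a cycle of domains rearranges the starting domain. Second, we prove a gap for the deterministic Gaussian mixture coupling of [4], with no smallness or arithmetic assumption (Theorem 2). Third, we transfer the gap to finite samples, where it yields exactly $N_c$ slow modes and out-of-sample classification from one label per class (Theorem 3).

**Notation.** We write $T_\#\mu$ for a pushforward, $W_2$ for the Wasserstein distance, and $L^2_0(\mu)$ for the functions of mean zero. The line through $\xi\ne0$ is $[\xi]\in\mathbb P^{d-1}$, and $\mathbf n$ is the outer unit normal of a domain. The positive constants $c,C$ may change from line to line.

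## 2 Related Work

**Spectral Domain Adaptation.** Transfer operators built from OT plans were used in [5] to detect coherent sets. SeOT [2] joins several domains through their barycenter, which gives a star-shaped network. DoDyn [1] joins two domains and smooths the plan with Gaussians. Neither network has a cycle, and Proposition 1 shows that neither has a gap without noise.

**Holonomy of Optimal Transport.** Optimal maps do not compose to optimal maps, which reflects the curvature of Otto's geometry [6]. Abdelgalil and Georgiou describe the resulting holonomy for Gaussians [7]. They also show that the family of *all* smooth optimal maps generates a dense subgroup of the identity component of the diffeomorphism group of a closed manifold [8]. These are controllability results. We fix a few measures and prove a spectral inequality for the finitely many maps between them.

**Spectral Gaps of Group Actions.** Finitely many measure-preserving maps can have a gap [9], but a single map cannot [10]. Local gaps for dense subgroups of simple Lie groups are proved in [11] for matrices with algebraic entries. Closest to our analysis, DeWitt and Dolgopyat [12] use pseudodifferential operators to derive an essential gap for random volume-preserving diffeomorphisms of closed manifolds from the expansion of covectors. With Zhang [13] they obtain a full gap under a stronger condition. We also control high frequencies through covectors. However, our maps cannot be perturbed freely, since each depends nonlocally on one scalar function through Monge–Ampère equations. They also act on a domain with boundary and tend to the identity. We borrow Bekka's invariant states [14], Furstenberg's principle of excluding invariant measures on projective space [15], and transversality in the spirit of Lobry [16].

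## 3 Background

### 3.1 Optimal Transport

For absolutely continuous probability measures $\mu,\nu$ on $\mathbb R^d$ with finite second moments, the optimal plan for the quadratic cost is unique. It equals $(\mathrm{id},T)_\#\mu$, where the *Brenier map* $T=\nabla U$ is the gradient of a convex function. The Brenier map from $\nu$ to $\mu$ is its inverse almost everywhere [17]. Between Gaussians, $T$ is affine with a symmetric positive definite linear part.

We call a measure *regular* if it has a smooth positive density on the closure of a bounded, smooth, uniformly convex domain. Between regular measures, $T$ is a smooth diffeomorphism up to the boundary [18, 19].

### 3.2 Koopman Operators on Networks of Domains

**Definition 1 (Network of domains).** A network is a finite connected simple graph $\mathcal G=(V,E)$ with edge weights $w_e>0$ of sum one, a probability measure $\mu_v$ at each vertex, and a coupling $\pi_e$ of $\mu_u$ and $\mu_v$ on each edge $e=uv$. It is *exact* if the $\mu_v$ are absolutely continuous with finite second moments and the $\pi_e$ are the optimal plans. Its number of independent cycles is $b(\mathcal G)=|E|-|V|+1$.

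The *pooled* walk on $\mathbb R^d$ has affinity $\mathcal A=\frac12\sum_e w_e(\pi_e+\pi_e^\top)$ and Koopman operator $\mathcal Kf(x)=\mathbb E_{\mathcal A}[f(Y)\mid X=x]$. For one edge this is the construction of [1]. The *separated* walk lives on $V\times\mathbb R^d$ and remembers its domain, as in [2]. Its observables are families $f=(f_v)$, and its Dirichlet form is

$$\mathcal E(f)=\langle (I-\mathcal K)f,f\rangle=\frac12\sum_{e=uv}w_e\int|f_u(x)-f_v(y)|^2\,d\pi_e(x,y).$$

The pooled form is the restriction of $\mathcal E$ to families with all $f_v$ equal. In both cases the *gap* is $\inf\mathcal E(f)/\mathrm{Var}(f)$, with the variance taken under the stationary law. Hence $\mathrm{gap}_{\rm sep}\le\mathrm{gap}_{\rm pool}$, with equality when the domains do not overlap.

In an exact network, fix a root $o$. For a path $p$ from $o$ to $v$, let $T_p$ be the composition of the Brenier maps along $p$. If $v=o$, then $T_p$ preserves $\mu_o$ and is called a *holonomy*.

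**Lemma 1 (Reduction to the root).** *With constants depending only on the weighted graph and the path,*

$$\|f_v\circ T_p-f_o\|_{L^2(\mu_o)}^2\le C_p\,\mathcal E(f),\qquad \mathrm{Var}(f)\le C\big(\mathcal E(f)+\mathrm{Var}_{\mu_o}(f_o)\big).$$

The first bound is the triangle inequality along $p$. The second follows by choosing one path to each vertex.

## 4 Mixing by Exact Transport

### 4.1 Networks That Cannot Mix

**Proposition 1 (Obstructions).** *Consider an exact network.*

*(a) If $b(\mathcal G)\le1$, then $\mathrm{gap}_{\rm sep}=0$.*

*(b) With two domains, even the pooled operator has an infinite-dimensional space of fixed functions. Consequently, along any sequence of couplings converging weakly to the optimal plan, the $k$-th min–max eigenvalue tends to $1$, for every $k$.*

Part (a) is the classical obstruction for a single map. Part (b) holds because a Brenier map has a strict Lyapunov function. Thus, with two domains, spurious slow modes must appear as the noise is removed. The proof is in Appendix A.1.

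### 4.2 A Spectral Gap from Four Domains

Let $\mu$ and $\nu$ be regular, and let $\bar\Omega$ be the support of $\mu$. We call the shift *anisotropic* if $DT(x)$ is not a multiple of the identity for any $x\in\bar\Omega$. Let $\mathcal W=\{a\in C^\infty(\bar\Omega):\int a\,d\mu=0\}$, with the $C^\infty$ topology.

**Theorem 1 (Two reweightings create a gap).** *Let $d\ge2$, and let $\mu,\nu$ be regular with an anisotropic shift. For every $(a_1,a_2)$ in an open dense subset of $\mathcal W^2$, there are $c,C,t_0>0$ such that the complete exact network with equal weights on*

$$\mu,\qquad(1+ta_1)\mu,\qquad(1+ta_2)\mu,\qquad\nu$$

*satisfies*

$$c\,t^2\le\mathrm{gap}_{\rm sep}\le C\,t^2\qquad(0<t\le t_0).$$

*The same bounds, with the same constants, hold for the $k$-fold products of these four measures on $\mathbb R^{kd}$, for every $k\ge1$.*

The source and target may be arbitrarily far apart. Anisotropy holds whenever $T$ is affine and is not a dilation followed by a translation. For $d\ge3$ it also holds after adding a generic small quadratic form to $U$, since scalar matrices have codimension $d(d+1)/2-1>d$ among symmetric matrices. Some such hypothesis is needed. If $T$ is a dilation followed by a translation, all holonomies are powers of one map and there is no gap.

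The proof, in Appendix A.2, has three stages. The holonomies of the two triangles containing $\mu$ and $\nu$ are $\mathrm{id}+tX_{a_i}+o(t)$, for explicit vector fields $X_a$. Anisotropy lets us prescribe $X_a$ and some of its derivatives at finitely many points, so for generic $a_1,a_2$ the two flows preserve no measure on cotangent directions or on $\partial\Omega$. Finally, a sequence of nearly invariant features would produce such a measure.

**Corollary 1 (Which networks can mix).** *Let $d\ge2$. A connected graph carries an exact network with $\mathrm{gap}_{\rm sep}>0$ if and only if $b(\mathcal G)\ge2$. In particular, the least possible number of domains is four.*

### 4.3 Gaussian Mixtures

For Gaussian domains the separated walk conserves the Mahalanobis radius, so it never mixes. The pooled walk behaves differently.

**Theorem 2 (Gaussian networks).** *Let $d\ge3$, and consider exact networks on a fixed graph with $\mu_v=\mathcal N(m_v,\Sigma_v)$. Outside a Lebesgue null set of covariances $(\Sigma_v)$, and for all means and weights, $\mathrm{gap}_{\rm pool}>0$ in each of the following cases:*

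*(a) $b(\mathcal G)\ge2$;*

*(b) $b(\mathcal G)\ge1$, and $\Sigma_v-\Sigma_u$ is positive definite for some $u,v$.*

The mixture coupling $\sum_{ij}\pi_{ij}(\mathrm{id},T_{ij})_\#P_{Si}$ of [4] defines a network whose vertices are the $K_S+K_T$ components. With entropic weights $\pi_{ij}$ its graph is complete bipartite, so case (a) applies once $(K_S-1)(K_T-1)\ge2$. Its reachable sets are countable, as shown in [1]. Nevertheless the lazy symmetrized walk mixes exponentially fast in $L^2$, which is the property a spectral method uses. Case (b) for a triangle, together with Proposition 1(b), shows that the least number of domains for the pooled walk is three when $d\ge3$. The proof is in Appendix A.3.

### 4.4 Learning the Classes from Samples

Consider an exact network with $\mu_v=\sum_{l=1}^{N_c}p_l\,\mu_{v,l}$, where $p_l>0$ and each $\mu_{v,l}$ is regular. We assume:

- **(A1)** The supports of $\mu_{u,l}$ and $\mu_{v,l'}$ are disjoint for $l\ne l'$, and the optimal plans do not mix classes.
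- **(A2)** For each $l$, the exact network $(\mu_{v,l})_v$ has $\mathrm{gap}_{\rm pool}>0$.

By cyclical monotonicity, (A1) holds if each class stays in one ball of radius $r$ across all domains and the centers are more than $4r$ apart. Theorem 1, applied to each source class, supplies (A2).

Let $\hat\mu_v$ be finitely supported probability measures on $\operatorname{supp}\mu_v$, let $\hat\pi_e$ be any couplings between them, and put $\eta=\max_eW_2^2(\hat\pi_e,\pi_e)$. The isotropic lifting of [1] is $\pi_e^\sigma=\hat\pi_e*\mathcal N(0,\sigma^2I_{2d})$. Write $\mathcal E_\sigma$ for its pooled Dirichlet form, $1=\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues, and $f_1,f_2,\dots$ for orthonormal eigenfunctions.

**Theorem 3 (Slow modes are the classes).** *There are $c_0,C>0$, depending only on the population network, with the following property. Suppose that $0<\sigma\le c_0$ and $\eta\le c_0\sigma^{d+2}$, and put $\kappa=\eta+e^{-c_0/\sigma^2}$.*

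*(i) For every square-integrable $f$ there are constants $\theta_l$ such that*

$$\sum_{v,l}\int|f-\theta_l|^2\,d\mu_{v,l}\le C\,\mathcal E_\sigma(f).$$

*For $f=f_k$ the right side is $C(1-\lambda_k)$.*

*(ii) $\lambda_{N_c}\ge1-C\kappa$ and $\lambda_{N_c+1}\le1-1/C$.*

*(iii) Draw one fresh labeled source point from each class. Nearest-neighbor classification in the embedding $(f_1,\dots,f_{N_c})$ mislabels a fresh target point with probability at most $C\kappa$.*

For entropic plans between empirical or reweighted empirical measures, $\eta\to0$ almost surely as the sample size grows and $\varepsilon\to0$, at any relative speed. Indeed, the excess cost is $O(\varepsilon\log(1/\varepsilon))$ uniformly over marginals in a bounded set [26], so every limit point is the unique optimal plan. The value $\varepsilon=0$ is allowed. On four domains, part (i) thus has a fixed constant where the bound of [1] has $e^{2\Delta C/\varepsilon}$. On two domains, the gap in part (ii) is impossible by Proposition 1(b). The proof is in Appendix A.4.

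## 5 Conclusion

Whether transport invariance identifies the classes depends on how the domains are connected. Without cycles it cannot, and with two independent cycles it can do so stably and without noise. The cycles can be created by reweighting the source.

The constants in Theorems 1 and 2 come from compactness and are not explicit. The condition on $\eta$ in Theorem 3 is demanding in high dimension, and we make no empirical claim. We do not know whether four generic regular domains have a gap when no three of them are close.

## A Proofs of the Results

### A.1 Proof of Proposition 1

(a) Choose a spanning tree, with paths $p_v$ from $o$ to $v$. For $F\in L^2(\mu_o)$ put $f_v=F\circ T_{p_v}^{-1}$. Then $\mathrm{Var}(f)=\mathrm{Var}_{\mu_o}(F)$, and the tree edges contribute nothing to $\mathcal E(f)$. At most one edge remains, and it contributes a multiple of $\|F\circ h-F\|^2$ for a single holonomy $h$. An invertible measure-preserving map of a nonatomic standard probability space has almost invariant unit vectors in $L^2_0$ [10]. So the gap is zero.

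(b) Let $D$ be a Borel set of full $\mu$-measure on which $T=\nabla U$ is defined and injective. If $T=\mathrm{id}$ almost everywhere, every function is fixed. Otherwise put $\Lambda(x)=U(x)-|x|^2/2$. Convexity gives $U(Tx)\ge U(x)+Tx\cdot(Tx-x)$, that is,

$$\Lambda(Tx)\ge\Lambda(x)+\tfrac12|Tx-x|^2\qquad(x\in D).$$

For some rational $q$, the set $\{x\in D:\Lambda(x)\le q<\Lambda(Tx)\}$ therefore has positive $\mu$-measure. It meets each orbit of $T$ at most once. Split it into infinitely many Borel sets of positive measure. Their saturations under $T$ and $T^{-1}$ are disjoint Borel sets, and their indicators have zero energy.

For the last assertion, approximate $k$ orthonormal fixed functions in $L^2$ by bounded continuous functions. The Gram and energy matrices of these converge under weak convergence of the couplings. The min–max principle concludes. ∎

### A.2 Proof of Theorem 1

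Let $\rho,\rho^*$ be the densities of $\mu,\nu$, let $\bar\Omega^*$ be the support of $\nu$, and put $B=(D^2U)^{-1}$. For $M\in\{B,I\}$ write $L_Mu=\rho^{-1}\operatorname{div}(\rho M\nabla u)$. For $a\in\mathcal W$, solve

$$L_B\phi_a=L_I\psi_a=a\ \text{ in }\Omega,\qquad\mathbf n\cdot B\nabla\phi_a=\mathbf n\cdot\nabla\psi_a=0\ \text{ on }\partial\Omega,$$

and define

$$X_a=B\nabla\phi_a-\nabla\psi_a.$$

This field is smooth, tangent to $\partial\Omega$, and satisfies $\operatorname{div}(\rho X_a)=0$. Its flow therefore preserves $\mu$. The map $a\mapsto X_a$ is linear and continuous in $C^\infty$.

#### A.2.1 The holonomy to first order

**Lemma 2.** *Let $T_t$ and $R_t$ be the Brenier maps from $(1+ta)\mu$ to $\nu$ and to $\mu$. Then, in $C^1(\bar\Omega)$,*

$$T_t=T+t\nabla\phi_a+o(t),\qquad R_t=\mathrm{id}+t\nabla\psi_a+o(t),\qquad T^{-1}\circ T_t\circ R_t^{-1}=\mathrm{id}+tX_a+o(t).$$

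*Proof.* The linearization is known [20], and we recall the argument. Extend $\rho^*$ smoothly and let $\beta$ be a defining function of $\Omega^*$. For $u\in C^{2,1/2}(\bar\Omega)/\mathbb R$ and $s,t\in\mathbb R$, consider

$$\Big(\log\frac{\rho^*(\nabla u)\det D^2u}{(1+ta)\rho}-s,\ \ \beta(\nabla u)|_{\partial\Omega}\Big)\in C^{1/2}(\bar\Omega)\times C^{1,1/2}(\partial\Omega).$$

This vanishes at $(U,0,0)$. Since $\beta\circ T$ is a defining function of $\Omega$, we have $\nabla\beta(T)=\vartheta B\mathbf n$ on $\partial\Omega$, with $\vartheta>0$. The derivative in $(u,s)$ is thus $(\phi,s)\mapsto(L_B\phi-s,\ \vartheta\,\mathbf n\cdot B\nabla\phi)$, which is an isomorphism by Schauder theory.

The implicit function theorem gives a $C^1$ curve of zeros $(u_t,s_t)$, with $u_t$ uniformly convex. The embedding $\nabla u_t$ sends $\partial\Omega$ into $\partial\Omega^*$, hence $\bar\Omega$ onto $\bar\Omega^*$. Comparing masses gives $s_t=0$, so $\nabla u_t=T_t$. Differentiating at $t=0$ yields the first expansion. The second is the case $\nu=\mu$, and the third follows by composition. ∎

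#### A.2.2 Prescribing the field at finitely many points

A diffeomorphism $g$ of $\bar\Omega$ acts on $N^\partial=\partial\Omega$ by restriction. It acts on $N^\circ=\Omega\times\mathbb P^{d-1}$ by

$$\hat g(x,[\xi])=\big(g(x),[Dg(x)^{-\top}\xi]\big).\tag{1}$$

Put $N=N^\circ\sqcup N^\partial$. A field $Z$ tangent to $\partial\Omega$ induces a field $\hat Z$ on $N$. Using the standard volumes, define

$$jZ(p)=\big(\hat Z(p),\operatorname{div}\hat Z(p)\big)\in T_pN\times\mathbb R.$$

At $p=(x,[\xi])$ with $|\xi|=1$, the fiber component of $\hat Z$ is the projection of $-DZ^\top\xi$ onto $\xi^\perp$, and $\operatorname{div}\hat Z=d\,(\xi\cdot DZ^\top\xi)$. So $jZ(p)$ is linearly equivalent to $(Z(x),DZ(x)^\top\xi)\in\mathbb R^{2d}$. At $p=x\in\partial\Omega$ it is $(Z(x),\operatorname{div}_{\partial\Omega}Z(x))$. In both cases we call the two entries the *value part* and the *derivative part*.

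**Lemma 3.** *If $p_1,\dots,p_L\in N$ lie over distinct points $x_1,\dots,x_L\in\bar\Omega$, then the linear map $a\mapsto(jX_a(p_k))_{k\le L}$ is onto.*

*Proof.* Fix $k$ and translate $x_k$ to $0$. At a boundary point, rotate so that $\Omega=\{x_d>\tau(x')\}$ near $0$, with $\tau(0)=0$ and $\nabla\tau(0)=0$. Put $B_0=B(0)$, $Q(\zeta)=|\zeta|^2$ and $Q_0(\zeta)=\zeta\cdot B_0\zeta$. The polynomial $Q$ is irreducible over $\mathbb R$. By anisotropy it does not divide $Q_0$.

For $\chi\in C_c^\infty(\mathbb R^d)$ set

$$\phi=Q(\partial)\chi,\qquad\psi=Q_0(\partial)\chi,\qquad Y=B_0\nabla\phi-\nabla\psi.$$

Then $\operatorname{div}(B_0\nabla\phi)=\Delta\psi=:a_0$. At an interior point we call every $\chi$ admissible. At a boundary point we require $e_d\cdot B_0\nabla\phi=\partial_d\psi=0$ on $\{x_d=0\}$.

*Step 1: constant coefficients.* We show that the value part of $Y$ at $0$ takes every possible value for admissible $\chi$, and separately that the derivative part does.

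In the interior, $Y=\mathbf q(\partial)\chi$ with $\mathbf q(\zeta)=Q(\zeta)B_0\zeta-Q_0(\zeta)\zeta$. For $y\ne0$ the polynomial $y\cdot\mathbf q$ is nonzero, because $Q$ does not divide $Q_0(\zeta)(y\cdot\zeta)$. The functionals $y\cdot Y(0)$ and $y\cdot DY(0)^\top\xi$ of $\chi$ are given by the nonzero polynomials $y\cdot\mathbf q$ and $(y\cdot\zeta)(\xi\cdot\mathbf q)$. Neither vanishes identically, which proves the claim.

At the boundary, write $\zeta=(\zeta',z)$ and consider the four polynomials

$$Q_0,\qquad zQ_0,\qquad Q,\qquad(e_d\cdot B_0\zeta)\,Q,$$

all of degree at most three in $z$. They are linearly independent over the field $\mathbb R(\zeta')$. Indeed, a relation reads $\ell_1Q_0=\ell_2Q$ with $\ell_i$ of degree at most one in $z$. Since $Q=z^2+|\zeta'|^2$ is irreducible over this field and does not divide $Q_0$, we get $\ell_1=\ell_2=0$. As $e_d\cdot B_0e_d>0$, the relation is trivial.

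Let $\mathsf M(\zeta')$ be the matrix whose rows are their coefficients in $1,z,z^2,z^3$. Then $R=\det\mathsf M$ is a nonzero polynomial. Given $\chi_0\in C_c^\infty(\mathbb R^{d-1})$, choose $\chi$ with

$$\big(\partial_d^i\chi|_{x_d=0}\big)_{i=0}^3=\operatorname{adj}\mathsf M(\partial')\,(\chi_0,0,0,0)^\top.$$

On $\{x_d=0\}$ we obtain $\psi=R(\partial')\chi_0$ and $\partial_d\psi=\phi=e_d\cdot B_0\nabla\phi=0$. So $\chi$ is admissible, $\nabla\phi=0$ there, and $Y=-\nabla'R(\partial')\chi_0$ there. The polynomials $(y\cdot\zeta')R$, for $y\ne0$, and $|\zeta'|^2R$ are nonzero. This proves the claim for the value and for the tangential divergence.

*Step 2: variable coefficients.* Let $\chi$ be admissible and $m\in\{0,1\}$. We construct $a_r\in\mathcal W$ such that, as $r\to0$,

$$X_{a_r}=r^mY(\cdot/r)+o(1)\quad\text{in }C^m(\bar\Omega).\tag{2}$$

Put $\phi^r=r^{m+1}\phi(\cdot/r)$ and $\tilde a_r=r^{m-1}a_0(\cdot/r)$. Extend $\rho$, $B$ and $\mathbf n$ smoothly near $0$. Since $B(x)-B_0=O(|x|)$,

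$$L_B\phi^r-\tilde a_r=r^mF_1(r,x/r)\ \text{ in }\Omega,\qquad\mathbf n\cdot B\nabla\phi^r=r^{m+1}F_2(r,x/r)\ \text{ on }\partial\Omega.$$

Here the $F_i(r,y)$ are smooth up to $r=0$ and supported in a fixed ball in $y$. In the interior case $F_2=0$. In the boundary case we take

$$rF_2(r,y)=\mathbf n(ry)\cdot B(ry)\nabla\phi(y)+e_d\cdot B_0\nabla\phi\big(y',\,y_d-\tau(ry')/r\big).$$

The last term vanishes on the boundary by admissibility, and the sum vanishes at $r=0$.

Fix $p>d$. The two errors are $O(r^{d/p})$ in $W^{m,p}(\Omega)$ and $W^{m+1,p}(\Omega)$ respectively. The divergence theorem gives $\int\tilde a_r\,d\mu\to0$. Set $a_r=\tilde a_r-\int\tilde a_r\,d\mu$. The estimate for the conormal problem [21] reads

$$\|\nabla u\|_{W^{m+1,p}}\le C\big(\|L_Bu\|_{W^{m,p}}+\|F\|_{W^{m+1,p}}\big)\quad\text{if }\mathbf n\cdot B\nabla u=F\text{ on }\partial\Omega.$$

With the Sobolev embedding, it gives $\nabla\phi_{a_r}-\nabla\phi^r\to0$ in $C^m$. The same argument applies to $\psi$ and $L_I$, with the same $a_r$. Finally $(B-B_0)\nabla\phi^r=O(r)$ in $C^m$. This proves (2).

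*Step 3.* Suppose a linear functional annihilates $(jX_a(p_k))_k$ for all $a$. Applying (2) at $x_k$ with $m=1$ and using Step 1, we see that its coefficient on the $k$-th derivative part is zero. This holds for every $k$. Applying (2) with $m=0$ then shows that the remaining coefficients are zero. ∎

#### A.2.3 Generic reweightings preserve no structure

For $X_i=X_{a_i}$, let $G$ be the group generated by the flows $e^{sX_1}$ and $e^{sX_2}$. Call $p\in N$ *good* if the vectors $j(g^*X_i)(p)$, for $g\in G$ and $i=1,2$, span $T_pN\times\mathbb R$. Call $(a_1,a_2)$ *spanning* if every point is good. By the chain rule,

$$j(g^*Z)(p)=\Theta_{g,p}\,jZ(\hat gp),\tag{3}$$

where $\Theta_{g,p}$ is a linear isomorphism independent of $Z$. In particular, the set of good points is $G$-invariant.

**Lemma 4.** *Spanning pairs are dense in $\mathcal W^2$.*

*Proof.* By Lemma 3, near each point of $\Omega$ or of $\partial\Omega$, a finite-dimensional subspace of $\mathcal W$ surjects onto the values of $X_a$. Parametric transversality and Baire's theorem give a dense set of $a_1$ for which $X_1|_\Omega$ and $X_1|_{\partial\Omega}$ have only nondegenerate zeros. Fix such an $a_1$. The zero set $\mathcal Z$ of $X_1$ in $\bar\Omega$ is countable.

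Let $p_0\in N$ lie over $x_0\notin\mathcal Z$, and let $n$ be the dimension of $N$ at $p_0$. Choose times $s_1,\dots,s_{2n+1}$ such that the points $e^{s_kX_1}x_0$ are distinct. In a local trivialization, let $J_a(p)$ be the $(n+1)\times(2n+1)$ matrix with columns $j\big((e^{s_kX_1})^*X_a\big)(p)$. By Lemma 3 and (3), there is a finite-dimensional $\mathcal W_0\subset\mathcal W$ on which $a\mapsto J_a(p)$ is onto for all $p$ near $p_0$.

The matrices of rank at most $n$ form a finite union of manifolds of codimension at least $n+1$. By parametric transversality, for each $a$ and almost every $a'\in\mathcal W_0$, the matrix $J_{a+a'}(p)$ has full rank throughout this neighborhood of $p_0$. So full rank on a fixed smaller compact neighborhood is an open dense condition on $a_2$.

Countably many such neighborhoods cover all points not lying over $\mathcal Z$. For each $x\in\mathcal Z$, the condition $X_2(x)\ne0$ is also open and dense. By Baire's theorem, a dense set of $a_2$ satisfies all these conditions. Every point not lying over $\mathcal Z$ is then good. Since $\mathcal Z$ is countable, the flow of $X_2$ moves each of its points out of $\mathcal Z$. So the remaining points are good too. ∎

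**Lemma 5.** *For a spanning pair, $G$ preserves no nonzero finite measure on $N$ and no nonzero finite-dimensional subspace of $L^2_0(\mu;\mathbb C)$.*

*Proof.* The flow of each $Z=g^*X_i$ lies in $G$. Write an invariant measure as a distribution $u$ times the volume. Then $\hat Zu+(\operatorname{div}\hat Z)u=0$ for each such $Z$. Near any point there are fields $Z_k$ of this form and smooth functions $y_k$ with $\sum_ky_k\,jZ_k=(0,1)$. The corresponding combination of the equations is $u=0$.

Let $F$ be a nonzero finite-dimensional invariant subspace. Each flow acts on $F$ as a continuous one-parameter group, so $Zf\in F$ in the sense of distributions for all $f\in F$. The fields $Z$ span $\mathbb R^d$ at each point of $\Omega$. By induction $F\subset H^k_{\rm loc}(\Omega)$ for every $k$, so its elements are smooth in $\Omega$.

The action $(x,f)\mapsto(gx,f\circ g^{-1})$ preserves the product of $\mu$ and the uniform measure on the unit sphere of $F$. Restrict this product to $\{\nabla\operatorname{Re}f(x)\ne0\}$ and push it forward by $(x,f)\mapsto(x,[\nabla\operatorname{Re}f(x)])$. The result is an invariant measure on $N^\circ$, so it is zero. Thus every $f\in F$ is constant, hence zero, which is a contradiction. ∎

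#### A.2.4 The spectral inequality

**Proposition 2.** *For a spanning pair there are $\delta,c>0$ with the following property. Let $0<t\le\delta$, and let $h_1,h_2$ be $\mu$-preserving $C^1$ diffeomorphisms of $\bar\Omega$ with $\|h_i-\mathrm{id}-tX_i\|_{C^1}\le\delta t$. For any unitaries $\mathsf U_1,\mathsf U_2$ on a Hilbert space $\mathcal H$,*

$$\sum_{i=1}^2\|\mathsf U_i(f\circ h_i)-f\|^2\ge c\,t^2\|f\|^2\qquad\big(f\in L^2_0(\mu;\mathcal H)\big).$$

*Proof. Step 1: an algebra of observables.* Place $\bar\Omega$ in a large flat torus $\mathbb T$. Let $P$ be the orthogonal projection of $L^2(\mathbb T)^d$ onto gradients. It is a pseudodifferential operator of order zero with principal symbol $\xi\xi^\top/|\xi|^2$. Let $\mathfrak A$ be the separable $C^*$-algebra on $L^2(\mathbb T)$ generated by the entries of $P$, the continuous multipliers and the compact operators.

The principal symbol identifies the norm closure of the classical operators of order zero, modulo compact operators, with $C(\mathbb T\times S^{d-1})$ [22]. By Stone–Weierstrass, it restricts to a surjection $\mathrm{sym}:\mathfrak A\to C(\mathbb T\times\mathbb P^{d-1})$ whose kernel consists of the compact operators.

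For a $C^1$ diffeomorphism $g$ of $\mathbb T$, define the unitary $W_gu=|\det Dg|^{1/2}\,u\circ g$. We claim that, for $A\in\mathfrak A$,

$$W_gAW_g^*\in\mathfrak A,\qquad\mathrm{sym}(W_gAW_g^*)=\mathrm{sym}(A)\circ\hat g,\tag{4}$$

and that $g\mapsto W_gAW_g^*$ is continuous from the $C^1$ topology to the operator norm.

It suffices to check the generators. Multipliers are immediate, and for compact operators we use the strong continuity of $g\mapsto W_g$. For $P$, note that $W_g\nabla u=M\nabla(u\circ g)$ with $M=|\det Dg|^{1/2}Dg^{-\top}$. So $W_gPW_g^*$ is the orthogonal projection onto $M\operatorname{ran}P$, namely

$$W_gPW_g^*=MP\big(PM^\top MP+I-P\big)^{-1}PM^\top.$$

This has entries in $\mathfrak A$ and depends continuously on $M$ in the uniform norm. Its symbol is the projection onto the line $[M\xi]$. The claim follows.

*Step 2: an invariant state.* Suppose the proposition fails. Then there are $t_n\to0$, maps $h_{i,n}=\mathrm{id}+t_nX_i+o(t_n)$ in $C^1$, unitaries $\mathsf U_{i,n}$ on spaces $\mathcal H_n$, and unit vectors $f_n$ of mean zero with

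$$\|\mathsf U_{i,n}(f_n\circ h_{i,n})-f_n\|=o(t_n).$$

Extend $X_i$ and $h_{i,n}-\mathrm{id}$ to $\mathbb T$ by one linear extension operator that is bounded on $C^1$ and on $C^2$. The expansion of $h_{i,n}$ persists on $\mathbb T$. Embed $L^2(\mu)$ in $L^2(\mathbb T)$ by $f\mapsto\sqrt\rho\,f\,1_\Omega$. If $g$ preserves $\mu$, then $W_g$ acts on this subspace as composition with $g$.

Along a subsequence, $\omega(A)=\lim_n\langle(A\otimes I)f_n,f_n\rangle$ defines a state on $\mathfrak A$. Fix $s>0$ and put $k_n=\lfloor s/t_n\rfloor$. The iterates $g_n=h_{i,n}^{k_n}$ converge in $C^1$ to $g=e^{sX_i}$, by Euler's scheme for the flow and its variational equation. Telescoping gives

$$\|(W_{g_n}\otimes\mathsf U_{i,n}^{k_n})f_n-f_n\|\le k_n\,o(t_n)\to0.$$

With the norm continuity of Step 1, this yields $\omega(W_gAW_g^*)=\omega(A)$. So $\omega$ is invariant under the group generated by the two extended flows.

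*Step 3: there is no such state.* On compact operators, $\omega(A)=\operatorname{tr}(SA)$ for a positive trace-class operator $S$. The range of $S$ lies in $L^2_0(\mu)$, because $\omega$ vanishes on the projection onto any vector orthogonal to that subspace. By invariance, $S$ commutes with the flows. Its eigenspaces for nonzero eigenvalues are finite-dimensional, so Lemma 5 gives $S=0$.

Hence $\omega(A)=\int\mathrm{sym}(A)\,dm$ for a probability measure $m$. It is supported on $\bar\Omega\times\mathbb P^{d-1}$, and it is invariant by (4). Its restriction to $N^\circ$ is invariant, and so is the projection to $N^\partial$ of its part over $\partial\Omega$. Both vanish by Lemma 5, which is a contradiction. ∎

#### A.2.5 Completion of Theorem 1 and Corollary 1

Take a spanning pair, and any $(a_1',a_2')$ with $\|X_{a_i'}-X_{a_i}\|_{C^1}<\delta/2$. By Lemma 4, the union of these neighborhoods is open and dense. By Lemma 2, for small $t$ the two triangle holonomies of $(a_1',a_2')$ satisfy the hypothesis of Proposition 2. Taking $\mathcal H=\mathbb C$, $\mathsf U_i=1$ and applying Lemma 1 gives $\mathrm{gap}_{\rm sep}\ge ct^2$.

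Brenier maps between product measures act factor by factor. The holonomies therefore preserve the orthogonal decomposition

$$L^2_0(\mu^{\otimes k})=\bigoplus_{i=1}^kL^2(\mu)^{\otimes(i-1)}\otimes L^2_0(\mu)\otimes\mathbf 1.$$

Apply Proposition 2 to each summand, with $\mathcal H=L^2(\mu)^{\otimes(i-1)}$. This gives the same lower bound for every $k$.

For the upper bound, let $F$ be the first coordinate. Use $F$ on the three source domains and $F\circ T^{-1}$ on the target. By Lemma 2, the source domains are at $W_2$-distance $O(t)$ from each other, and $T^{-1}\circ T_t=\mathrm{id}+O(t)$. So the energy is $O(t^2)$, while the variance is bounded below. This proves Theorem 1.

In Corollary 1, necessity is Proposition 1(a). For sufficiency we use the following fact.

**Lemma 6.** *Let $b(\mathcal G)\ge k$, with $k\in\{1,2\}$. The vertices can be labeled by $\mathsf S,\mathsf S_1,\dots,\mathsf S_k,\mathsf T$ so that, for each $i\le k$, a closed path from a common root reads $\mathsf S\,\mathsf S_i\,\mathsf T\,\mathsf S$ after consecutive repetitions are deleted.*

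*Proof.* On a cycle, label two adjacent vertices $\mathsf S,\mathsf S_i$ and the others $\mathsf T$. This handles $k=1$. It also handles two cycles joined by a possibly trivial path, which we label $\mathsf S$. In the remaining case, the graph contains three internally disjoint paths between two vertices. Label these two vertices $\mathsf S$ and $\mathsf T$. Since the graph is simple, two of the paths have interior vertices. Label those interiors $\mathsf S_1$ and $\mathsf S_2$, and the third interior $\mathsf S$. All other vertices get the label $\mathsf S$. ∎

Assign the four measures of Theorem 1 to the four labels. The network then contains both triangle holonomies, and Proposition 2 and Lemma 1 give a gap. ∎

### A.3 Proof of Theorem 2

**Two generic properties.** After whitening at the root, the holonomies form a subgroup $H\subset SO(d)$. It does not depend on the means, and changing the root conjugates it. We claim that, for almost all covariances:

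- **(G1)** $H$ is infinite if $b(\mathcal G)\ge1$, and dense if $b(\mathcal G)\ge2$.
- **(G2)** For the linear parts $A_1,A_2$ of two edge maps leaving a common vertex, the traceless parts of $\log A_1$ and $\log A_2$ generate $\mathfrak{sl}_d$.

For (G1), use Lemma 6 with covariances $I$, $I+S_i$ and $D^2$ at the labels $\mathsf S$, $\mathsf S_i$ and $\mathsf T$, where $D$ is diagonal with distinct positive entries. The $i$-th holonomy is $(M_iD)^{-1}(I+S_i)^{1/2}$, where $M_i\succ0$ solves $M_iD^2M_i=I+S_i$. Its differential at $S_i=0$ sends $S$ to the matrix with entries

$$S_{kl}\,\frac{D_k-D_l}{2(D_k+D_l)},$$

so it maps onto $\mathfrak{so}(d)$. The analytic map from the covariances to these one or two holonomies is therefore a submersion at one point, hence almost everywhere. Almost every element of $SO(d)$ has infinite order, and almost every pair generates a dense subgroup [25]. This proves (G1).

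Property (G2) also needs only one example, by analyticity. Take $\log A_1$ diagonal with distinct nonzero differences between its entries, and $\log A_2$ with no zero entry. Polynomials in $\operatorname{ad}\log A_1$, applied to $\log A_2$, produce every off-diagonal matrix unit.

**The group contains a copy of $SL_d$.** Let $\Gamma$ be the affine group generated by the edge maps. Let $\mathfrak g$ be the Lie algebra of the closure of its normal subgroup $\Gamma_1$ of maps with determinant one. The linear parts of $\mathfrak g$ form a subspace of $\mathfrak{sl}_d$, which is nonzero by (G1). This subspace is invariant under $\operatorname{Ad}A_i$. It is therefore invariant under $\operatorname{ad}\log A_i$, which is a polynomial in $\operatorname{Ad}A_i$. By (G2) it is an ideal, so it equals $\mathfrak{sl}_d$.

By Levi's theorem, $\mathfrak g$ contains a subalgebra that projects isomorphically onto $\mathfrak{sl}_d$. By Whitehead's lemma, this subalgebra fixes a point of $\mathbb R^d$. Taking that point as the origin, we have $SL_d(\mathbb R)\subset\overline{\Gamma_1}$.

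**Nearly invariant functions vanish locally.** In case (b), choose vertices $o,u$ with $\Sigma_u\prec\Sigma_o$. In case (a), the covariances are not all equal by (G1), and we choose $o,u$ with $\Sigma_u\not\succeq\Sigma_o$.

Suppose there is no gap. By Lemma 1 there are $f_n$ of mean zero and norm one in $L^2(\mu_o)$ with $\mathcal E(f_n)\to0$. Gaussian densities are locally bounded below, so $f_n\circ g-f_n\to0$ in $L^2_{\rm loc}$ for the edge maps, and hence for all $g\in\Gamma$. Every weak limit of $(f_n)$ is then $SL_d$-invariant, hence constant, hence zero.

By [23, 24], along a subsequence there is a positive Radon measure $m$ on $\mathbb R^d\times\mathbb P^{d-1}$ such that, for real $\chi\in C_c(\mathbb R^d)$ and $q\in C(\mathbb P^{d-1})$,

$$\int q([\xi])\,|\widehat{\chi f_n}(\xi)|^2\,d\xi\to\int\chi^2q\,dm.$$

A change of variables shows that $m$ is invariant under the action (1) of $\Gamma_1$, and so of $SL_d$. On a single orbit, a nonzero invariant Radon measure has a smooth positive density, unique up to scale. Its existence forces every element to have Jacobian of modulus one at its fixed points. Put $g=\operatorname{diag}(1,2,\frac12,1,\dots,1)$. There are three orbits.

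- On $\{x=0\}$, the element $g$ fixes $(0,[e_2])$ with Jacobian $2^d$.
- On $\{x\ne0,\ \xi\cdot x=0\}$, it fixes $(e_1,[e_2])$ with Jacobian $2^{d-1}$.
- On $\{\xi\cdot x\ne0\}$, the invariant measure is $|\xi\cdot x|^{-d}\,dx\,d\xi$, with $|\xi|=1$. It is not locally finite on $\mathbb R^d\times\mathbb P^{d-1}$.

So $m=0$. Taking $q=1$ gives $f_n\to0$ in $L^2_{\rm loc}$.

**They cannot escape to infinity.** Change coordinates so that $\mu_o$ has the standard Gaussian density $\gamma$. Let $L(z)=Az+z_0$ be the map along a path from $o$ to $u$. By the choice of these vertices, $A$ has a singular value below one. So there are an open cone $\mathcal C$ and $\theta<1$ such that $|Lz|\le\theta|z|$ on $\mathcal C_R=\mathcal C\cap\{|z|>R\}$ for large $R$. In case (b) we may take $\mathcal C=\mathbb R^d\setminus\{0\}$.

On $\mathcal C_R$ we have $\gamma(z)\le e^{-(1-\theta^2)R^2/2}\gamma(Lz)$. Lemma 1 gives $\|f_n\circ L-f_n\|_{L^2(\gamma)}\to0$. Therefore

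$$\limsup_n\int_{\mathcal C_R}f_n^2\,\gamma\le|\det A|^{-1}e^{-(1-\theta^2)R^2/2}.$$

In case (a), finitely many images of $\mathcal C$ under $H$ cover $\mathbb R^d\setminus\{0\}$. The same bound holds on each image, because $\|f_n\circ h-f_n\|_{L^2(\gamma)}\to0$ for $h\in H$. Together with local convergence, this gives $1\le Ce^{-(1-\theta^2)R^2/2}$ for all large $R$, which is a contradiction. ∎

### A.4 Proof of Theorem 3

We compare the two walks through local averages, as is customary for graph Laplacians [27]. Let $l(x)$ be the class of $x$, and let $Z,Z'$ be independent standard Gaussians.

**Local masses.** By (A1), on each class the Brenier map $T_e$ is the smooth Brenier map between the class-conditional measures. So for $e=uv$ and $x\in\operatorname{supp}\mu_u$, the plan $\pi_e$ gives mass at least $c\sigma^d$ to the ball of radius $\sigma$ around $(x,T_ex)$. An optimal coupling of $\pi_e$ and $\hat\pi_e$ moves mass at most $\eta/\sigma^2$ by more than $\sigma$. For small $c_0$, it follows that

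$$\hat\pi_e\big(B((x,T_ex),2\sigma)\big)\ge c\sigma^d,\qquad\hat\mu_u\big(B(x,\sigma)\big)\le C\sigma^d.\tag{5}$$

**Part (i).** Let $\bar f(x)$ be the Lebesgue average of $f$ over $B(x,\sigma)$. By (5), the density of $\pi_e^\sigma$ is at least $c\sigma^{-d}$ on $B(x,\sigma)\times B(T_ex,\sigma)$. Jensen's inequality gives

$$|\bar f(x)-\bar f(T_ex)|^2\le C\sigma^{-d}\int_{|x'-x|\le\sigma}|f(x')-f(y')|^2\,d\pi_e^\sigma(x',y').$$

Integrating in $x$ yields $\mathcal E(\bar f)\le C\mathcal E_\sigma(f)$. By (A2) there are constants $\theta_l$ with

$$\sum_v\int|\bar f(x)-\theta_{l(x)}|^2\,d\mu_v(x)\le C\mathcal E_\sigma(f).\tag{6}$$

For a sample point $X$, let $s(X)$ be the variance of $f(X+\sigma Z)$ in $Z$. Given $(X,Y)\sim\hat\pi_e$, the variables $f(X+\sigma Z)$ and $f(Y+\sigma Z')$ are independent. Hence $\int s\,d\hat\mu_v\le C\mathcal E_\sigma(f)$.

If $|x-X|\le\sigma$, the law of $X+\sigma Z$ has density at least $c\sigma^{-d}$ on $B(x,\sigma)$. Thus $\mathbb E_Z|f(X+\sigma Z)-\bar f(x)|^2\le Cs(X)$, and

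$$\mathbb E_Z|f(X+\sigma Z)-\theta_{l(X)}|^2\le Cs(X)+2|\bar f(x)-\theta_{l(X)}|^2.$$

Average this over $x\in B(X,\sigma)$ with respect to $\mu_v$. That ball has mass at least $c\sigma^d$ and meets only the class of $X$. Then integrate over $X\sim\hat\mu_v$, using the upper bound in (5) and then (6). We obtain

$$\sum_v\mathbb E_{X\sim\hat\mu_v}\,\mathbb E_Z|f(X+\sigma Z)-\theta_{l(X)}|^2\le C\mathcal E_\sigma(f).\tag{7}$$

By the lower bound in (5), the smoothed samples of class $l$ have density at least $c$ on $\operatorname{supp}\mu_{v,l}$. So (7) implies (i).

**Part (ii).** The stationary law is that of $X+\sigma Z$, where $X$ is drawn from a fixed mixture of the $\hat\mu_v$. On the subspace of codimension at most $N_c$ where $\mathbb E[f(X+\sigma Z)\mid l(X)]=0$, inequality (7) gives $\|f\|^2\le C\mathcal E_\sigma(f)$. Hence $\lambda_{N_c+1}\le1-1/C$.

Now partition $\mathbb R^d$ into $N_c$ cells according to the nearest class support. Pairs from different classes lie at a fixed positive distance from $\operatorname{supp}\pi_e$, so their $\hat\pi_e$-mass is at most $C\eta$. The noise moves a sample out of its cell with probability at most $Ce^{-c/\sigma^2}$. So the indicator of each cell has energy at most $C\kappa$ and, for small $c_0$, norm at least $c$. These indicators are orthogonal, and the min–max principle gives $\lambda_{N_c}\ge1-C\kappa$.

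**Part (iii).** We may assume that $\kappa$ is small. Apply (7) and (i) to the coordinates of $\Phi=(f_1,\dots,f_{N_c})$. This gives centers $\boldsymbol\theta_l\in\mathbb R^{N_c}$ such that the mean squared distance from $\Phi$ to the center of the class is at most $C\kappa$, both for smoothed samples and for fresh points.

By orthonormality, every unit vector $y$ satisfies

$$\sum_l(y\cdot\boldsymbol\theta_l)^2\ge\mathbb E\,(y\cdot\boldsymbol\theta_{l(X)})^2\ge(1-\sqrt{C\kappa})^2\ge\tfrac12.$$

The square matrix of centers therefore has smallest singular value at least $1/\sqrt2$, so distinct centers are at distance at least $1$. By Markov's inequality, with probability at least $1-C\kappa$, all $N_c+1$ fresh points are mapped within $1/5$ of their own centers. On this event the nearest labeled point has the correct class. ∎
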